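# The active set of shape-constrained convex regression problems: flat pieces in the plane and sparsity from dimension five

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares estimator in shape-constrained convex regression solves a quadratic programming problem with $n(n-1)$ linear inequality constraints. Fast solvers rely on few of these being active, and we ask how many are. For uniform covariates in $\mathbb R^d$, Gaussian noise and a smooth strongly convex regression function, we count the active constraints attached to data points in a fixed interior region. In the plane their number has exact order $n^{5/3}$ at every optimal solution, because the estimator has exactly affine pieces containing order $n^{2/3}$ data points. For $d\ge5$, every such point has only $O((\log n)^{d/(d-4)})$ active constraints. The proof also gives the uniform interior error bound $o(n^{-1/d})$. For $d=3,4$ we obtain upper bounds only. In every dimension, the smallest set of constraints that reproduces the fitted values has $(1+d/2+o(1))n$ elements.

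## 1 Introduction

Convex regression estimates a convex function from noisy values without assuming a parametric form. Given data $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, the least squares estimator solves

$$
\min_{\theta,\xi}\Big\{\tfrac12\|\theta-Y\|^2\ \Big|\ h_{ij}:=\theta_j-\theta_i-\langle\xi_i,X_j-X_i\rangle\ge0\ \ (i\ne j),\quad \xi_i\in\mathcal D\Big\}.\tag{P}
$$

The choice $\mathcal D=\mathbb R^d$ gives ordinary convex regression. Sign conditions, boxes and norm balls give the monotone, box and Lipschitz models of Lin, Sun and Toh [10]. We call the constraints with first index $i$ *row $i$*.

The proximal augmented Lagrangian method of [10] solves Newton systems containing one rank-one term for each negative entry of $h-u/\sigma$, where $u$ is the current multiplier and $\sigma$ the penalty parameter. At a Karush–Kuhn–Tucker (KKT) point, these are the constraints with positive multipliers. The method exploits their scarcity under the name *second-order sparsity*. Constraint generation [1, 3, 10] rests on a similar expectation, supported in [10] by the fact that at most $(d+1)n$ active constraints are linearly independent. This rank bound does not control the size of the active set: an affine piece with $k$ data points in its interior makes $k(k-1)$ constraints active. How large, then, is the active set?

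For $d=1$, the knots of the estimator are spaced on the scale $n^{-1/5}$ [7, 11], which suggests $n^{9/5}$ active constraints. For $d\ge2$, the closest result we know is due to Senapati and Blanchet [17]. For a slightly regularized version of (P) and a strongly convex regression function, they show that the active constraints in each row involve only a sublinear number of nearest neighbours. We know of no superlinear lower bound for $d\ge2$.

On the statistical side, the worst-case risk for $d\ge5$ has order $n^{-2/d}$ [8, 19]. Cheng and Zhang [4] proved that the bounded least squares estimator has integrated risk $o(n^{-2/d})$ at a fixed smooth strongly convex function. Such a bound allows a few large affine pieces, which could dominate our count. We therefore need a uniform bound.

Our contributions are the following.

1. In every dimension, the sparsest multiplier has $(1+d/2+o(1))n$ nonzero entries (Theorem 1).
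2. For $d\le2$, the interior rows contain order $n^{(d+8)/(d+4)}$ active constraints (Theorems 2 and 3).
3. For $d\ge5$, the interior error is uniformly $o(n^{-1/d})$, and every interior row has polylogarithmically many active constraints (Theorems 4 and 5).

The table compares the numbers of active constraints per row. The bounds of [17] omit logarithms and also cover rows near the boundary.

| $d$ | Upper bound from [17] | Interior rows, this paper |
|---|---|---|
| $2$ | $n^{5/6}$ | exact order $n^{2/3}$ on average |
| $3$ | $n^{29/35}$ | $O(n^{4/7})$ on average |
| $4$ | $n^{5/6}$ | $O(n^{1/2}\log n)$ on average |
| $\ge5$ | $n^{(d+1)/(d+2)}$ | $O((\log n)^{d/(d-4)})$ in every row |

Section 2 sets up the model, and Section 3 treats the multipliers. Section 4 develops a localization method, which Sections 5 and 6 apply in low and high dimension. Section 7 lists what remains open. Two longer derivations are in the appendices.

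**Notation.** We write $|S|$ for volume and $\#S$ for the number of design points in $S$. The ball with centre $z$ and radius $s$ is $B(z,s)$, and $B_s=B(0,s)$. For a function $w$, put $w(X)=(w(X_i))_i$ and $\varepsilon(w)=\sum_i\varepsilon_iw(X_i)$. Hessian inequalities are meant in the sense of distributions. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2 A framework for counting active constraints

Let $\Omega\subset\mathbb R^d$ be a convex body of volume one. The $X_i$ are independent and uniform on $\Omega$, and $Y_i=\psi(X_i)+\varepsilon_i$ with independent $N(0,1)$ errors, independent of the design. Other volumes and noise levels reduce to this case by scaling.

We assume that $\mathcal D$ is a polyhedron or a compact convex set, that $\psi$ is $C^2$ near $\Omega$, and that

$$
\lambda I\preceq\nabla^2\psi\preceq\Lambda I\ \text{ on }\Omega\quad(\lambda>0),\qquad \nabla\psi(\Omega)\subset\mathcal D .
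$$

Since $\nabla\psi$ is an open map, it sends $\operatorname{int}\Omega$ into $\operatorname{int}\mathcal D$. Thus (P) satisfies Slater's condition almost surely. Fix a convex body $\Omega_0\subset\operatorname{int}\Omega$. As it is arbitrary, we may apply any result to a larger such body.

The fitted vector $\hat\theta$ is the projection of $Y$ onto the closed convex set $\mathcal K$ of feasible vectors $\theta$. The slopes $\hat\xi_i$ need not be unique. Statements made *with high probability* (w.h.p.), or with $O_P$ and $o_P$, hold for all optimal solutions simultaneously unless we say otherwise. Put

$$
a_i(x)=\hat\theta_i+\langle\hat\xi_i,x-X_i\rangle,\qquad f=\max_ia_i,\qquad v=f-\psi,\qquad r=Y-\hat\theta=\varepsilon-v(X).
$$

The *cell* of row $i$ is the convex set $S_i=\{x\in\Omega:f(x)=a_i(x)\}$. Row $i$ has $N_i=\#S_i-1$ active constraints, and we study

$$
\mathcal N=\sum_{X_i\in\Omega_0}N_i .
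$$

Call $g$ *admissible* if it is convex on $\Omega$ and $\nabla g\in\mathcal D$ almost everywhere. Then $g(X)\in\mathcal K$, so it can be used in the projection inequality

$$
\langle r,\theta-\hat\theta\rangle\le0\qquad(\theta\in\mathcal K).\tag{1}
$$

We also use the following elementary fact. If $\nabla^2w\preceq aI$ or $\nabla^2w\succeq-aI$ on $B(x,t)$, with $a\ge0$, then

$$
|\nabla w(x)|\le 2t^{-1}\sup_{B(x,t)}|w|+at/2,\tag{2}
$$

and the same holds for generalized gradients. The relevant length scale is

$$
\ell=n^{-1/(d+4)}\ \ (d\le3),\qquad \ell=n^{-1/8}(\log n)^{1/4}\ \ (d=4),\qquad \ell=n^{-1/(2d)}\ \ (d\ge5).
$$

We write $m=n\ell^d$, so that $m\ge\sqrt n$.

**Lemma 1.** *The following hold w.h.p.*

*(a) Every convex $S\subset\Omega$ has $\#S\le C(n|S|+\log n)$.*

*(b) Uniformly over cubes $Q\subset\Omega$ of side at least $\ell/\log n$, we have $\#Q=(1+o(1))n|Q|$.*

*(c) If $s\ge\ell$ and $g$ is convex on $B(z,2s)\subset\Omega$, then*

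$$
\sup_{B(z,s)}(|g|+s|\nabla g|)\le C\Big(\frac1{ns^d}\sum_{X_i\in B(z,2s)}g(X_i)^2\Big)^{1/2}.
$$

*Proof.* By John's theorem, a convex body lies in an ellipsoid of at most $d^d$ times its volume. Thus (a) and (b) follow from the relative Vapnik–Chervonenkis inequalities for ellipsoids and cubes.

By (b), every cube of side $cs$ in $B(z,2s)$ contains a point where $|g|$ is at most a constant times the root mean square in (c). Convexity gives an upper bound for $g$ on $B(z,1.8s)$. Reflection through such a point near $z$ gives a lower bound on $B(z,1.5s)$. Now apply (2). ∎

The next lemma is a version of the consistency theorems in [9, 16].

**Lemma 2.** *We have $\|v(X)\|^2\le\varepsilon(v)\le\|\varepsilon\|^2$, $\mathbb E\,\varepsilon(v)=o(n)$ and $\sup_{\Omega_0}|v|=o_P(1)$. W.h.p., $\hat\xi_i\in\operatorname{int}\mathcal D$ whenever $X_i\in\Omega_0$.*

*Proof.* The inequalities follow from (1) with $\theta=\psi(X)$. By Lemma 1(c), w.h.p. $v$ lies in a fixed bounded, equi-Lipschitz class on $\Omega_0$. Hence the points of $\Omega_0$ contribute $o_P(n)$ to $\varepsilon(v)$. By Cauchy–Schwarz, the others contribute at most $Cn|\Omega\setminus\Omega_0|^{1/2}$ w.h.p., with $C$ absolute.

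Letting $\Omega_0$ exhaust $\Omega$ gives $\varepsilon(v)=o_P(n)$, and uniform integrability gives the expectation. Uniform convergence follows from the Lipschitz bound and Lemma 1(b). The last claim follows from (2). ∎

For a bounded open set $U$, let $\mathcal V(U)$ be the class of functions $w$ with compact support in $U$ and $\nabla^2w\succeq-I$. Members of $\mathcal V(B(z,s))$ satisfy $|w|\le Cs^2$ and $|\nabla w|\le Cs$.

Bronshtein [2] showed that uniformly bounded, uniformly Lipschitz convex functions on a ball have sup-norm entropy $O(t^{-d/2})$. Dudley's chaining bound therefore gives, for any points $x_1,\dots,x_k$,

$$
\mathbb E\sup_{w\in\mathcal V(B(z,s))}\Big|\sum_{i\le k}\varepsilon_iw(x_i)\Big|\le Cs^2\cdot
\begin{cases}\sqrt k,&d\le3,\\ \sqrt k\log(ek),&d=4,\\ k^{1-2/d},&d\ge5.\end{cases}\tag{3}
$$

By Gaussian concentration, the supremum exceeds its mean by $ts^2\sqrt k$ with probability at most $e^{-ct^2}$. We measure the noise near $z$ by

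$$
T(z)=\sup_{s\ge\ell}\ \sup_{w\in\mathcal V(B(z,s))}\frac{|\varepsilon(w)|}{n\ell^2s^{d+2}} .
$$

Inclusion of balls gives $T(z)\le CT(z')$ whenever $|z-z'|\le\sqrt d\,\ell$.

**Lemma 3.** *We have $\mathbb E\,T(z)^2\le C$. If $d\ge5$, then $\sup_{z\in\Omega}T(z)\le C$ w.h.p.*

*Proof.* It suffices to consider $s=2^j\ell$. By (3), concentration and the definition of $\ell$, the term at this scale has $L^2$ norm at most $C2^{-j/2}$. Summing proves the first claim.

For $d\ge5$, condition on a design satisfying Lemma 1(a). The term at scale $s$ exceeds a large constant with probability at most $\exp(-c(ns^d)^{1-4/d})$. Take a union bound over $j$ and over a grid of mesh $\ell$. ∎

## 3 The support of the Lagrange multipliers

For $u=(u_{ij})$ put

$$
(\operatorname{div}u)_i=\sum_j(u_{ij}-u_{ji}),\qquad q_i(u)=\sum_ju_{ij}(X_j-X_i),\qquad \pi(q)=\inf_{\xi\in\mathcal D}\langle\xi,q\rangle .
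$$

The Lagrangian of (P) is $\frac12\|\theta-Y\|^2+\langle\operatorname{div}u,\theta\rangle+\sum_i\langle\xi_i,q_i(u)\rangle$. The multipliers are therefore the maximizers of $\sum_i\pi(q_i(u))$ subject to $u\ge0$ and $\operatorname{div}u=r$. They satisfy $q_i(u)=0$ whenever $\hat\xi_i\in\operatorname{int}\mathcal D$, a discrete form of the sweeping condition of Rochet and Choné [14].

A subset of the constraints yields the same fitted values as (P) exactly when it contains the support of a multiplier. Thus part (1) below gives the smallest possible final working set in exact constraint generation.

**Theorem 1.** *(1) The smallest support of a multiplier has $(1+d/2+o_P(1))n$ elements.*

*(2) If $\mathcal D$ is polyhedral, then almost surely some multiplier is positive on every constraint that is active at all optimal solutions.*

*Proof.* By Lemma 2, $\|r-\varepsilon\|^2=o_P(n)$. Hence the number $n_+$ of positive residuals is $n/2+o_P(n)$. Likewise $\mathcal R=\{i:r_i>0,\ X_i\in\Omega_0\}$ has $|\Omega_0|n/2+o_P(n)$ elements.

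Take a multiplier minimizing $\sum u_{ij}$. Suppose that $u_{ki}>0$ and that row $i$ is nonzero. For small $t>0$, subtract $t\sum_ju_{ij}$ from $u_{ki}$, and move $tu_{ij}$ from each entry $(i,j)$ to $(k,j)$, discarding a diagonal entry. The divergence is unchanged, while $(q_k,q_i)$ becomes $(q_k+tq_i,(1-t)q_i)$. Since $\pi$ is superadditive and positively homogeneous, we obtain a multiplier of smaller total mass, a contradiction.

So only rows with $r_i>0$ are nonzero. Prescribing the divergence and the vectors $q_i$ of these rows imposes $n+dn_+$ linear equations. A basic nonnegative solution supported on these rows is a multiplier with at most that many nonzero entries. This proves the upper bound.

Now let $u$ be any multiplier, with support $\mathcal I$. W.h.p., each row $i\in\mathcal R$ is nonzero and has $q_i(u)=0$. By general position, the vectors $X_j-X_i$ with $(i,j)\in\mathcal I$ then span $\mathbb R^d$. Consequently $r$ belongs to the subspace

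$$
\mathcal L=\{\operatorname{div}u':\operatorname{supp}u'\subset\mathcal I,\ q_i(u')=0\text{ for }i\in\mathcal R\},\qquad\dim\mathcal L\le|\mathcal I|-d|\mathcal R| .
$$

Given the design, there are finitely many such subspaces. Let $J$ be the Jacobian of the projection $Y\mapsto\hat\theta$, so that $0\preceq J\preceq I$ almost everywhere. At almost every $Y$ with $r\in\mathcal L$, the range of $I-J$ lies in $\mathcal L$. Thus $\dim\mathcal L\ge n-\operatorname{tr}J$. Stein's identity, used as in [12], gives $\mathbb E\operatorname{tr}J=\mathbb E\,\varepsilon(v)=o(n)$. Hence $|\mathcal I|\ge n+d|\mathcal R|-o_P(n)$. Letting $\Omega_0$ exhaust $\Omega$ proves part (1).

For part (2), let $\mathcal F$ be the face of $\mathcal K$ with $\hat\theta$ in its relative interior. For almost every $Y$, the residual lies in the relative interior of the normal cone of $\mathcal F$. The feasible pairs $(\theta,\xi)$ maximizing $\langle r,\theta\rangle$ then form the preimage of $\mathcal F$. Some relative interior point of this preimage projects to $\hat\theta$ and therefore solves (P). A constraint active there is active on the whole preimage. Strict complementarity for linear programming supplies the required multiplier. ∎

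## 4 A localization method and an upper bound for the active set

A piecewise affine fit cannot be interpolated towards $\psi$ with an arbitrary cutoff without losing convexity. It can be interpolated with a slowly varying positive weight.

Choose $\delta>0$ so that the closed $4\delta$-neighbourhood of $\Omega_0$ lies in $\operatorname{int}\Omega$. Let $\omega$ be smooth and radially nondecreasing, equal to $|x|^2$ on $B_\delta$ and constant outside $B_{2\delta}$. For $z\in\Omega_0$ and $\ell\le\rho\le\delta$, put

$$
\eta(x)=\Big(1+\frac{\omega(x-z)}{\rho^2}\Big)^{-d-3},\qquad
M=\eta\nabla^2\psi-\nabla\eta\otimes\nabla v-\nabla v\otimes\nabla\eta-v\nabla^2\eta .
$$

Fix a smooth radially nonincreasing $\chi$, equal to one on $B_{1/2}$ and compactly supported in $B_1$. Put $\chi_j(x)=\chi((x-z)/(2^j\rho))$ for $j\ge0$, and $\chi_{-1}=0$.

**Lemma 4.** *There is $\kappa\in(0,\lambda/32]$ such that the following holds w.h.p. for all such $z$ and $\rho$. If*

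$$
|v(x)|\le\kappa(\rho^2+|x-z|^2)\quad\text{on }B(z,4\delta),\tag{4}
$$

*then $f-\eta v$ is admissible and $\nabla^2(f-\eta v)\succeq M\succeq\frac\lambda2\eta I$. Moreover, for $j\ge-1$ with $2^j\rho\le\delta$,*

$$
|\varepsilon((1-\chi_j)\eta v)|\le C2^{-j}T(z)\,n\ell^2\rho^{d+2}+Cn\rho^{2d+6}.\tag{5}
$$

*Proof.* Write $s=\rho+|x-z|$. Then $|\nabla\eta|\le C\eta/s$ and $|\nabla^2\eta|\le C\eta/s^2$, and both derivatives vanish outside $B(z,2\delta)$. On that ball, (2) and (4) give $|\nabla v|\le C\sqrt\kappa\,s$. Hence $M\succeq(\lambda-C\sqrt\kappa)\eta I$, and we choose $\kappa$ small. Next,

$$
\nabla^2(f-\eta v)=(1-\eta)\nabla^2f+M,\qquad
\nabla(f-\eta v)=(1-\eta)\nabla f+\eta\Big(\nabla\psi-v\frac{\nabla\eta}{\eta}\Big).
$$

On $B(z,2\delta)$ we have $|v\nabla\eta|/\eta\le C|v|^{1/2}=o_P(1)$. The gradient is therefore a convex combination of points of $\mathcal D$, which proves admissibility.

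For $k\ge0$ with $2^k\rho\le\delta$, the function $(\chi_k-\chi_{k-1})\eta v$ is compactly supported in $B(z,2^k\rho)$ and has Hessian at least $-C2^{-k(2d+6)}I$. Its noise sum is thus at most $C2^{-k}T(z)n\ell^2\rho^{d+2}$ in absolute value. After the last such $k$, what remains is supported where $\eta\le C\rho^{2d+6}$. It contributes at most $C\rho^{2d+6}\|\varepsilon\|^2$. Summing proves (5). ∎

**Proposition 1.** *W.h.p., for every $z\in\Omega_0$, condition (4) holds with some $\rho=\rho(z)\in[\ell,\delta]$ satisfying $\rho(z)^2\le C(1+T(z))\ell^2$. Every cell containing $z$ lies within distance $\rho(z)$ of $z$.*

*Proof.* Take the smallest $\rho\ge\ell$ satisfying (4). If $\rho>\ell$, equality holds at some $x_0$ in the closed ball. Put $\rho'=\rho+|x_0-z|$. Then (4) holds for $\rho'$ and $|v(x_0)|\ge\kappa\rho'^2/2$. By Lemma 2, $\rho'=o_P(1)$ uniformly in $z$.

By (2), we have $|v|\ge c\rho'^2$ on a cube of side $c\rho'$ around $x_0$. Use the weight $\eta$ belonging to $\rho'$. Lemma 1(b), inequality (1) for $f-\eta v$, and (5) give

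$$
cn\rho'^{\,d+4}\le\sum_i(\eta v^2)(X_i)\le\varepsilon(\eta v)\le CT(z)n\ell^2\rho'^{\,d+2}+Cn\rho'^{\,2d+6}.
$$

The last term can be absorbed, so $\rho'^2\le CT(z)\ell^2$.

If $f$ is affine on a segment $[z,x]$ of length $s\le4\delta$, then

$$
\lambda s^2/4\le\big|v(z)+v(x)-2v(\tfrac{z+x}2)\big|\le4\kappa(\rho^2+s^2).
$$

Thus $s\le\rho$. Since cells are convex, this proves the last claim. ∎

**Theorem 2.** *We have $\mathcal N=O_P(n^{(d+8)/(d+4)})$ for $d\le3$, and $\mathcal N=O_P(n^{3/2}\log n)$ for $d=4$.*

*Proof.* Cover $\Omega_0$ by $O(\ell^{-d})$ cubes of side $\ell$, with centres $z_Q$. By Proposition 1 and Lemma 1(a), w.h.p.

$$
\mathcal N\le Cm^2\sum_Q(1+T(z_Q))^{d/2}.
$$

By Lemma 3, the right side has expectation $O(n^2\ell^d)$. ∎

**Remark 1.** If $\mathcal D$ is a Euclidean ball centred at zero and $d\le3$, the bound extends to all $n$ rows of any measurably selected solution. Indeed, [19, Theorem 1] gives $\mathbb E\int_\Omega v^2=O(n^{-4/(d+4)})$. On a full-dimensional cell $S$, integration along the longest axis of its John ellipsoid gives $\int_Sv^2\ge c|S|^{1+4/d}$. At most $\#S$ rows share this cell. Lemma 1(a) and Hölder's inequality now yield

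$$
\sum_{i=1}^nN_i\le Cn\log n+Cn^2\sum_S|S|^2\le Cn\log n+Cn^2\Big(\int_\Omega v^2\Big)^{d/4}.
$$

## 5 A matching lower bound in dimensions one and two

We show that a change of the responses of bounded Euclidean norm creates an exactly affine piece of radius $c\ell$. The noise produces such a change by itself at a positive fraction of locations.

Let $\beta(y)=(1-|y|^2)_+^3$ and $b=-\Delta\beta$. Integration by parts gives

$$
\int bG\le0\quad\text{for every convex }G.\tag{6}
$$

If a convex set $S\ni0$ has radial function $\varrho$, truncated at one, then polar coordinates give

$$
\int_Sb=6\int_{\mathbb S^{d-1}}\varrho^d(1-\varrho^2)^2\ge0.\tag{7}
$$

**Proposition 2.** *Let $d\le2$ and $\alpha>0$. There are $c_1,R>0$ such that, for all large $n$ and each $z\in\Omega_0$, the following holds with probability at least $1-\alpha$. Every fit $f'$ to the responses*

$$
Y_i'=Y_i+R^{d+3}\ell^2\,b((X_i-z)/\ell)
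$$

*is affine on $B(z,c_1\ell)$.*

*Proof.* Here $m=\ell^{-4}$. Put

$$
y_i=(X_i-z)/\ell,\qquad \mu=m^{-1}\sum_i\delta_{y_i},\qquad W(S)=m^{-1/2}\sum_{y_i\in S}\varepsilon_i .
$$

Let $a$ be the tangent plane of $\psi$ at $z$ and set $F(y)=\ell^{-2}(f-a)(z+\ell y)$. Define $F'$ and $\Psi$ from $f'$ and $\psi$ in the same way.

The convex subsets of a disc have $L^2$ bracketing entropy $O(1/t)$, and the same bound holds for intervals. The bracketing maximal inequality [18, Corollary 2.7.9 and Theorem 2.14.2] gives

$$
\mathbb E\sup_{S\subset B_R\text{ convex}}|W(S)|\le CR^{d/2}.
$$

By Markov's inequality, Lemma 3 and Proposition 1, with probability at least $1-\alpha$ we have the conclusions of Lemma 1 and

$$
\sup_{S\subset B_R\text{ convex}}|W(S)|\le CR^{d/2},\qquad |F-\Psi|\le C+\kappa|y|^2\ \text{ on }B_{2R}.\tag{8}
$$

Constants in this proof may depend on $\alpha$ but not on $R$. We take $R$ large first, and then $n$ large.

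*Step 1: the fit moves little.* Projections are firmly nonexpansive, so

$$
\int(F'-F)^2d\mu\le R^{d+3}\int b\,(F'-F)\,d\mu .
$$

By Cauchy–Schwarz and Lemma 1(c), $F'$ is bounded and Lipschitz on $B_1$, uniformly in $n$. Lemma 1(b) and (6) then give $\int bF'd\mu\le1$ for large $n$. Also $|\int bF\,d\mu|\le C$. Hence

$$
\int(F'-F)^2d\mu\le CR^{d+3}.
$$

By Lemma 1(c) again, $F$ and $F'$ are bounded by $CR^2$ and are $CR$-Lipschitz on $B_R$. A difference of size $tR^2$ at a point of $B_{R/2}$ thus forces $t^{d+2}R^{d+4}\le CR^{d+3}$. Together with (8), this gives

$$
\lambda|y|^2/4-o(R^2)\le F'(y)\le\Lambda|y|^2+o(R^2)\qquad(|y|\le R/2).
$$

By convexity, every subgradient of $F'$ at zero has size $o(R)$. Subtract a supporting plane at zero from $F'$, and call the result $G$. Then $G\ge0=G(0)$, and for large $R$,

$$
\max_{|y|\le1}G<\min_{|y|=R/2}G.\tag{9}
$$

*Step 2: cutting by a plane.* Suppose that $G$ vanishes on less than three quarters of $B_1$. Write $\Sigma_s=\{G<s\}$. Positive level sets of $G$ are null, so there is $t\in(0,\max_{|y|\le1}G]$ with $|\Sigma_t\cap B_1|=\frac34|B_1|$. By (9), $\Sigma_t\subset B_{R/2}$.

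A convex set occupying at least three quarters of $B_1$ contains a ball $B_{c_1}$, by separation. Since $\Sigma_t$ occupies exactly three quarters, it also lies in a half-space $\{\langle y,e\rangle\le1-c\}$ with $|e|=1$. For $t/2\le s\le t$ we have $\frac12\Sigma_t\subset\Sigma_s\subset\Sigma_t$. The radial function of $\Sigma_s$ is therefore bounded away from zero and one on a fixed cap around $e$. By (7), $\int_{\Sigma_s}b\ge c_0>0$ for these $s$, and $\int_{\Sigma_s}b\ge0$ for all $s>0$.

The maximum of $f'$ and its supporting plane raised by $t\ell^2$ is admissible. After rescaling, it exceeds $F'$ by $(t-G)_+=\int_0^t1_{\Sigma_s}ds$. Inequality (1) for $Y'$ gives

$$
\int_0^t\Big[W(\Sigma_s)+R^{d+3}\int_{\Sigma_s}b\,d\mu-\int_{\Sigma_s}(F'-\Psi)\,d\mu\Big]ds\le0 .
$$

By Lemma 1(b), $\int_Sb\,d\mu\to\int_Sb$ uniformly over convex $S$. The left side is thus at least

$$
t\big(c_0R^{d+3}/4-CR^{d/2}-CR^{d+2}\big),
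$$

which is positive for large $R$. This contradiction shows that the convex set $\{G=0\}$ occupies at least three quarters of $B_1$. It therefore contains $B_{c_1}$. ∎

**Theorem 3.** *Let $d\le2$. For every $\alpha>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\alpha$, at least $c\,n^{(d+8)/(d+4)}$ constraints in rows with $X_i\in\Omega_0$ are active at all optimal solutions of (P).*

*Proof.* Choose $k\ge c\ell^{-d}$ centres $z$ with disjoint balls $B(z,\ell)\subset\Omega_0$. Call $z$ *flat* if every fit to $Y$ is affine on $B(z,c_1\ell)$. In that case all pairs of design points in this open ball give active constraints, at every optimal solution. There are at least $cm^2$ such pairs.

Restrict to designs satisfying Lemma 1. Let $L_z$ be the Gaussian likelihood ratio of the shift in Proposition 2. That shift has squared norm $R^{2d+6}\int b^2d\mu$, which is bounded in $n$. Given the design, the $L_z$ are therefore independent, with mean one and second moment at most a constant $C_2$. Proposition 2 gives $\mathbb E[L_z1\{z\text{ is not flat}\}]\le\alpha$, the expectation being taken over these designs.

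By the inequalities of Chebyshev and Markov, with probability at least $1-5\alpha-o(1)$,

$$
\sum_zL_z\ge\frac{3k}4,\qquad\sum_{z\text{ not flat}}L_z\le\frac k4,\qquad\sum_zL_z^2\le\frac{C_2k}\alpha .
$$

By Cauchy–Schwarz, at least $\alpha k/(4C_2)$ centres are flat. Since $km^2\ge cn^2\ell^d$, the result follows on replacing $\alpha$ by $\alpha/6$. ∎

**Remark 2.** Let $d=2$ and let $\mathcal D$ be polyhedral. By Theorems 1 and 3, the Newton matrix of [10] has $(2+o_P(1))n$ rank-one constraint terms at one KKT point, and at least order $n^{5/3}$ at another. Second-order sparsity thus depends on the choice of multiplier by a polynomial factor.

## 6 Sparsity of the active set in dimension five and higher

Throughout this section $d\ge5$, so $\ell^2=n^{-1/d}$. We prove that the interior error is $o_P(\ell^2)$, and that a large cell would force an error of at least $c\ell^2$.

### 6.1 A uniform error bound

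Proposition 1, Lemma 3 and (2) show that w.h.p.

$$
|v|\le C\ell^2,\qquad|\nabla v|\le C\ell\qquad\text{on any fixed compact subset of }\operatorname{int}\Omega.\tag{10}
$$

To improve this, we pass to a limit at the scale $\ell$. The noise survives in the limit as a functional $\Phi(A)=\gamma(\det A)^{1/d}$ of the Hessian, where $\gamma=\gamma(d)\ge0$ is defined in Appendix A. This functional was identified by Cheng and Zhang [4]. We use it in a local inequality.

**Lemma 5.** *There are events $\mathcal E_n$, with probability tending to one, on which (10) holds and which have the following property. Along a subsequence, take outcomes in $\mathcal E_n$, optimal solutions, and points $z_n\in\ell\mathbb Z^d\cap\Omega_0$. Suppose that $z_n\to z$ and that $V_n(y)=\ell^{-2}v(z_n+\ell y)$ converges locally uniformly to $V$.*

*Put $H_0=\nabla^2\psi(z)$. Let $H$ be the density of the absolutely continuous part of the Hessian of the convex function $F=V+\frac12\langle y,H_0y\rangle$. Then for all large $L$, with $\eta=(1+|y|^2/L^2)^{-d-3}$,*

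$$
\int\eta V^2\le\int\big[\eta\,\Phi(H)-\Phi(M)\big],\qquad
M=\eta H_0-\nabla\eta\otimes\nabla V-\nabla V\otimes\nabla\eta-V\nabla^2\eta.\tag{11}
$$

**Lemma 6.** *If $V$ is bounded and Lipschitz on $\mathbb R^d$, $F$ is convex, and (11) holds for all large $L$, then $V=0$.*

These lemmas are proved in Appendices A and B.

**Theorem 4.** *For $d\ge5$, $\sup_{\Omega_0}|f-\psi|=o_P(n^{-1/d})$.*

*Proof.* Apply Lemma 5 to a slightly larger body. If the claim fails, then along a subsequence there are outcomes in $\mathcal E_n$ and points $x_n\in\Omega_0$ with $|v(x_n)|\ge c\ell^2$. Let $z_n$ be a nearest grid point to $x_n$. By (10) and the Arzelà–Ascoli theorem, along a further subsequence $z_n$ converges and $V_n$ tends to a bounded Lipschitz function $V\ne0$. This contradicts Lemmas 5 and 6. ∎

### 6.2 The size of the cells

The next lemma fits the noise with small bumps on a quadratic, as in [8]. We need it simultaneously for all convex sets, with a function that vanishes on the boundary.

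**Lemma 7.** *There are $c,C_0>0$ such that the following holds w.h.p. For every convex body $S\subset\Omega$ with $N:=n|S|\ge C_0(\log n)^{d/(d-4)}$, there is a convex $g:\mathbb R^d\to\mathbb R$ with*

$$
-1\le g\le0\ \text{ on }S,\qquad g=0\ \text{ on }\partial S,\qquad\varepsilon(g1_S)\ge cN^{1-2/d}.
$$

*Proof.* The John ellipsoid of such a body has axes between $c/n$ and $C$. Rounding gives a deterministic family of $n^{O(1)}$ affine coordinate systems, in one of which $B_1\subset S\subset B_{2d}$. Fix one system. All bodies that it serves have the same $N$ up to constant factors, and Lemma 1(a) allows at most $CN$ design points in $B_{2d}$.

Let $\|\cdot\|_S$ be the gauge of $S$, and put

$$
p(y)=-\frac12+\frac{|y|^2}{16d^2},\qquad g_S=\max\{\|y\|_S-1,\ p\}.
$$

Then $g_S=0$ on $\partial S$, $-\frac12\le g_S\le0$ on $S$, and $g_S=p$ on $B_{1/4}$. The function $g_S1_S=\min\{g_S,0\}$ depends on $S$ in a Lipschitz way, from the Hausdorff metric to the sup norm. Convex subsets of a ball have Hausdorff entropy $O(t^{-(d-1)/2})$ [2]. Chaining and Gaussian concentration give

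$$
\sup_S|\varepsilon(g_S1_S)|\le CN^{1-2/(d-1)}\log N+C\sqrt{N\log n},\tag{12}
$$

with failure probability below any prescribed power of $1/n$. For large $C_0$ and $n$, this is an arbitrarily small multiple of $N^{1-2/d}$.

Pack at least $cN$ disjoint balls of radius $s=N^{-1/d}$ into $B_{1/4}$, with centres $y_k$. Set

$$
w=c's^2\sum_k\pm\chi((y-y_k)/s),
$$

choosing each sign so that the noise sum of its term is nonnegative. For small $c'$, the function $g=g_S+w$ is convex and lies in $[-1,0]$ on $S$.

Each concentric ball of radius $s/2$ is occupied with probability at least $c$, and occupancy indicators are negatively associated. With probability $1-e^{-cN}$, at least $cN$ of them are occupied. Given the design, their bumps have independent Gaussian noise sums of variance at least one. Hence $\varepsilon(w)\ge cs^2N$ with probability $1-2e^{-cN}$. Combine this with (12) and take a union bound over the coordinate systems. ∎

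**Theorem 5.** *For $d\ge5$, w.h.p. every optimal solution of (P) satisfies*

$$
\max_{X_i\in\Omega_0}N_i\le C(\log n)^{d/(d-4)},\qquad cn\le\mathcal N\le Cn(\log n)^{d/(d-4)} .
$$

*Proof.* Suppose that $X_i\in\Omega_0$ and that $S=S_i$ has $N=n|S|\ge C_0(\log n)^{d/(d-4)}$. Take $g$ from Lemma 7. We claim that $\hat\theta+t(g1_S)(X)\in\mathcal K$ for small $t>0$.

For $X_j\in S$, use the slope $\hat\xi_i+tp_j$ with $p_j\in\partial g(X_j)$. It lies in $\mathcal D$ because $\hat\xi_i\in\operatorname{int}\mathcal D$. Its constraints towards points of $S$ hold by convexity of $a_i+tg$. Those towards other points are strict at $t=0$.

For $X_j\notin S$, keep $\hat\xi_j$. Then $a_j\ne a_i$ and $a_j\le a_i$ on $S$, so $a_j<a_i$ on $\operatorname{int}S$. Only values in $\operatorname{int}S$ change, which proves the claim.

Put $e=\sup_S|v|$. By (1) and Lemma 1(a),

$$
cN^{1-2/d}\le\varepsilon(g1_S)\le\sum_{X_j\in S}v(X_j)g(X_j)\le CNe .
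$$

On the other hand, $f$ is affine on $S$ and $\psi$ is strongly convex, so

$$
e\ge c(\operatorname{diam}S)^2\ge c(N/n)^{2/d}.
$$

Multiplying the two lower bounds on $e$ gives $e^2\ge cn^{-2/d}$. By Proposition 1 and Lemma 3, $S$ lies within $C\ell$ of $\Omega_0$, so this contradicts Theorem 4. Thus $n|S_i|<C_0(\log n)^{d/(d-4)}$, and Lemma 1(a) bounds $N_i$.

Finally, every row with $r_i>0$ contains a positive multiplier. Hence $\mathcal N\ge|\mathcal R|\ge cn$, with $\mathcal R$ as in the proof of Theorem 1. ∎

## 7 Conclusion and future work

About $(1+d/2)n$ constraints determine the fitted values in every dimension. The interior active set, however, has order $n^{5/3}$ in the plane and is nearly linear for $d\ge5$.

We have not determined its order for $d=3,4$. For $d=3$, the only step of Section 5 that fails is the bound on $W$ in (8), since the convex subsets of a three-dimensional ball are not a Donsker class [5]. Apart from Remark 1, our upper bounds on the active set do not cover rows near $\partial\Omega$. It also remains open which multiplier the method of [10] selects, and Remark 2 shows that this choice matters in the plane.

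## Appendices

### A Derivation of the limit inequality

We prove Lemma 5. Steps 1 and 2 give a version, for compactly supported perturbations, of the Gaussian average calculation in [4].

*Step 1: the constant $\gamma$.* Let $Q$ be the open unit cube and let $x_i$ be independent and uniform on $Q$. Put

$$
w_k=\mathbb E\sup_{w\in\mathcal V(Q)}\sum_{i\le k}\varepsilon_iw(x_i).
$$

This sequence is nondecreasing by Jensen's inequality, and $w_k\le Ck^{1-2/d}$ by (3). Adding functions supported in $j^d$ disjoint subcubes gives $w_k\ge j^{d-2}\,\mathbb E\,w_{\operatorname{Bin}(k,j^{-d})}$. Fix $k_0$ and $\tau\in(0,1)$, and take $j=\lfloor(k/((1+\tau)k_0))^{1/d}\rfloor$. Chebyshev's inequality yields

$$
\liminf_k\frac{w_k}{k^{1-2/d}}\ge\Big(1-\frac C{\tau^2k_0}\Big)\frac{w_{k_0}}{((1+\tau)k_0)^{1-2/d}} .
$$

Let $k_0\to\infty$ along a sequence attaining the upper limit, and then let $\tau\to0$. This shows that $w_k/k^{1-2/d}$ has a limit $\gamma$.

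*Step 2: the events $\mathcal E_n$.* For a grid point $z\in\Omega_0$, put $y_i=(X_i-z)/\ell$, $\mu=m^{-1}\sum_i\delta_{y_i}$ and

$$
Z(U)=m^{2/d-1}\sum_i\varepsilon_iU(y_i).
$$

Since $m^{2/d}=\ell^{-2}$, inequality (1) for an admissible function $f+\ell^2U((\cdot-z)/\ell)$ reads

$$
Z(U)\le\int V_nU\,d\mu.\tag{13}
$$

For $A\succ0$, call $P$ an *$A$-box* if $A^{1/2}P$ is an open axis-parallel cube. Let $\mathcal V_A(P)$ consist of the functions with compact support in $P$ and Hessian at least $-A$. Fix such $A$ and $P$, a polynomial $p$, a ball $B$ and a bounded measurable set $S$. Uniformly over grid points,

$$
\begin{aligned}
&\sup_{w\in\mathcal V_A(P)}Z(w)=\Phi(A)|P|+o_P(1),\qquad Z(p1_S)=o_P(1),\\
&\sup_{w\in\mathcal V(B)}|Z(w1_S)|\le C_B|S|^{1-2/d}+o_P(1).
\end{aligned}\tag{14}
$$

For the expectations, these statements follow from Step 1 and a linear change of variables, from symmetry, and from (3), respectively.

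Before normalization, each quantity is within $C\sqrt{m\log n}$ of its mean with probability $1-n^{-2}$. To see this, apply Gaussian concentration to the errors, bounded differences to the positions of the points in the support, and Bernstein's inequality to their number. Moving or adding one point changes the conditional mean by at most a constant. As $\sqrt{m\log n}=o(m^{1-2/d})$, a union bound proves (14).

Restrict $A^{1/2}$, $P$, $p$ and $B$ to rational parameters, and $S$ to bounded finite Boolean combinations of such boxes and balls. This leaves countably many conditions. A diagonal argument gives events $\mathcal E_n$ on which all the error terms tend to zero deterministically. We include in $\mathcal E_n$ the high probability events of Sections 2 and 4.

*Step 3: an upper bound for the noise sum.* For a smooth weight $\zeta\ge0$, put

$$
M_n[\zeta]=\zeta\,\nabla^2\psi(z_n+\ell y)-\nabla\zeta\otimes\nabla V_n-\nabla V_n\otimes\nabla\zeta-V_n\nabla^2\zeta .
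$$

Define $M[\zeta]$ likewise from $H_0$ and $V$. Then $\nabla^2(\zeta V_n)\succeq-M_n[\zeta]$. Convergence of subgradients [15, Theorem 24.5] gives the following property.

(∗) If $V$ is differentiable at $y_0$, then $M_n[\zeta]$ is arbitrarily close to $M[\zeta](y_0)$ on a small enough neighbourhood of $y_0$, for all large $n$.

Let $\zeta$ have compact support in a ball $B$. We claim that

$$
\limsup_nZ(\zeta V_n)\le\int\zeta\,\Phi(H).\tag{15}
$$

Fix $\tau>0$. By Alexandrov's theorem [6], at almost every $y_0\in B$ the function $\zeta V$ has a second-order Taylor polynomial $p$, with $\nabla^2p=(\zeta H-M[\zeta])(y_0)$. We may assume that $y_0$ is a Lebesgue point of $\zeta\Phi(H)$. Choose $A\succ(\zeta H)(y_0)$ from the countable family with $\Phi(A)<(\zeta\Phi(H))(y_0)+\tau$.

Take an $A$-box $P\ni y_0$ of small diameter $s$. Let $0\le\chi_P\le1$ be a cutoff with compact support in $P$, equal to one on a box $P'$ with $|P'|\ge(1-\tau)|P|$, whose first two derivatives are $O(s^{-1})$ and $O(s^{-2})$. Letting $n\to\infty$ and then $s\to0$, we have $|\zeta V_n-p|=o(s^2)$ on $B(y_0,2s)$. By (2), the gradient of this difference is $o(s)$ on $P$. Together with (∗), this shows that for small $s$ and large $n$,

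$$
\chi_P(\zeta V_n-p)\in\mathcal V_A(P),\qquad \nabla^2\big(\zeta V_n-\chi_P(\zeta V_n-p)\big)\succeq-C_1I .
$$

Here $C_1$ depends only on a bound for $M_n[\zeta]$, and not on $y_0$ or $\tau$. Both statements persist when $p$ is replaced by a sufficiently close rational polynomial $p_P$. For small $s$ we also have $\Phi(A)|P|\le\int_P\zeta\Phi(H)+2\tau|P|$.

By Vitali's covering theorem, finitely many disjoint boxes of this kind in $B$ cover all but volume $\tau$ of $B$. The remainder $\zeta V_n-\sum_P\chi_P(\zeta V_n-p_P)$ lies in $C_1\mathcal V(B)$ and equals $p_P$ on each $P'$. The rest of $B$ has volume $O(\tau)$. Thus (14) gives

$$
\limsup_n Z(\zeta V_n)\le\int\zeta\Phi(H)+O(\tau+\tau^{1-2/d}),
$$

which proves (15).

Now use the weight of Section 4 with $\rho=L\ell$. For large $L$, condition (4) follows from (10). The rescaled weight $\eta_n$ agrees with $\eta$ on $B_{\delta/\ell}$. Dividing (5) by $n\ell^{d+4}$ shows that removing the cutoff $\chi(y/(2^jL))$ changes $Z$ by at most $C_L2^{-j}+o(1)$. Therefore

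$$
\limsup_nZ(\eta_nV_n)\le\int\eta\,\Phi(H).\tag{16}
$$

*Step 4: a competitor.* By Lemma 4, subtracting $\eta_nV_n$ from the rescaled fit leaves a Hessian of at least $M_n[\eta_n]\succ0$. We use this curvature to fit the noise again.

Fix a ball $B$ and $\tau>0$. For almost every $y_0\in B$, choose $A$ from the countable family with $0\prec A\prec M(y_0)$ and $\Phi(A)>\Phi(M(y_0))-\tau$. By (∗), $M_n[\eta_n]\succeq A$ on every sufficiently small $A$-box containing $y_0$, for large $n$. By Vitali's theorem, choose finitely many disjoint such boxes, of diameter at most $\tau$, with

$$
\sum_P\Phi(A_P)|P|\ge\int_B\Phi(M)-C_B\tau .
$$

Let $U_n$ be a sum of near-maximizers of $Z$ over the classes $\mathcal V_{A_P}(P)$. Then $|U_n|+|\nabla U_n|\le C\tau$.

The perturbation $U_n-\eta_nV_n$ preserves convexity. On the support of $U_n$, the resulting gradient in the original variables is within $O(\ell)$ of $\nabla\psi$, so it lies in $\mathcal D$. Elsewhere Lemma 4 applies. Hence (13) gives

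$$
\int\eta_nV_n^2\,d\mu\le Z(\eta_nV_n)-Z(U_n)+C_B\tau .
$$

Let $n\to\infty$, using Lemma 1(b), (14) and (16). Then let $\tau\to0$ and $B\uparrow\mathbb R^d$. This proves (11). ∎

### B A Liouville property of the limit inequality

We prove Lemma 6. After a linear change of variables, which rescales $\gamma$, we may assume that $H_0=I$. We still have $|\nabla\eta|+|\nabla^2\eta|\le C\eta/L$. Constants below do not depend on $L$. If $\gamma=0$ there is nothing to prove, so let $\gamma>0$.

Write $M=\eta(I-E)$, where $|E|\le C(|V|+|\nabla V|)/L$. For large $L$, Taylor expansion gives

$$
(\det M)^{1/d}\ge\operatorname{tr}M/d-C\eta|E|^2 .
$$

Since $\nabla V$ is bounded, the nonnegative measure $\Delta F$ satisfies

$$
\Delta F(B(y,s))\le Cs^{d-1}\qquad(s\le1).\tag{17}
$$

In particular, all the weighted integrals below are finite. The identity $\int\Delta(\eta V)=0$ says that $\int\operatorname{tr}M=\int\eta\,d(\Delta F)$. Consider the measure

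$$
\nu=\tfrac1d\Delta F-(\det H)^{1/d}dy,
$$

which is nonnegative by the arithmetic–geometric mean inequality. Then (11) implies

$$
\int\eta V^2+\gamma\int\eta\,d\nu\le\frac C{L^2}\int\eta\,(V^2+|\nabla V|^2).\tag{18}
$$

It remains to bound $\nabla V$ by $V$ and $\nu$. The arithmetic mean of $d$ nonnegative numbers exceeds their geometric mean by at least $(\sqrt{\max}-\sqrt{\min})^2/d$. To see this, replace the two extreme numbers by their geometric mean. Hence the trace-free part $\Theta$ of the measure $\nabla^2F$ satisfies

$$
\Big(\frac{d|\Theta|}{d(\Delta F)}\Big)^2\le C\,\frac{d\nu}{d(\Delta F)}.\tag{19}
$$

On the singular part this is immediate, since $\nu=\Delta F/d$ there.

We recover $V$ from $\Theta$ by an integral representation of the kind used by Reshetnyak [13]. Let

$$
K_0(y)=|y|^{2-d}\Big(\frac{y\otimes y}{|y|^2}-\frac Id\Big).
$$

If a test function $w$ has spherical means $\bar w(s)$ about the origin, then

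$$
\int K_0:\nabla^2w=|\mathbb S^{d-1}|\Big(1-\frac1d\Big)\int_0^\infty(s\bar w''-\bar w')\,ds=2|\mathbb S^{d-1}|\Big(1-\frac1d\Big)w(0).
$$

A constant multiple $K$ of $\chi K_0$ therefore satisfies $\operatorname{div}\operatorname{div}K=\delta_0-\varphi$, with $\varphi$ smooth and supported in $B_1$. Since $K$ is trace-free,

$$
V=\varphi*V+K*\Theta,\qquad|\nabla K|\le C|y|^{1-d}1_{B_1}.
$$

Put $k_1=|y|^{1/2-d}1_{B_1}$ and $k_2=|y|^{3/2-d}1_{B_1}$. By (19) and Cauchy–Schwarz,

$$
(|\nabla K|*|\Theta|)^2\le C\,(k_1*\nu)\,(k_2*\Delta F).
$$

Summing (17) over dyadic shells shows that $k_2*\Delta F\le C$. Consequently

$$
|\nabla V|^2\le C\,1_{B_1}*V^2+C\,k_1*\nu\quad\text{almost everywhere}.
$$

The kernel $k_1$ is integrable, and $\eta$ varies by a bounded factor on unit balls. Thus

$$
\int\eta|\nabla V|^2\le C\int\eta V^2+C\int\eta\,d\nu .
$$

For large $L$, the right side of (18) is at most half of its left side. Both vanish, and so $V=0$. ∎
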